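\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{model}[theorem]{Model}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\vol}{vol}

\title{Weight Tails in Gaussian Particle Flow Importance Sampling: An Exact Index for Scalar Morse--Smale Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Gaussian flow of Bunch and Godsill moves each particle using a linearisation of the observation function, and corrects the result with an importance weight. It is intended for accurate observations. In this paper we ask how fast the resulting sampler converges, uniformly over the noise level. We study the deterministic flow in continuous pseudo-time, and first show that it is a global diffeomorphism for every twice continuously differentiable observation function. We then show that critical points of the misfit, at which the posterior density is exponentially small, can give the weights a power-law tail. For a scalar observation function with bounded Hessian, gradient bounded away from zero at infinity and Morse--Smale gradient flow, and for a regular observed value, we obtain the noise-uniform tail index $\xi$ in closed form. The worst-case mean absolute error with $N$ particles is then $N^{-\min\{1/2,\,1-\xi\}+o(1)}$. When $\xi>1/2$ the weight variance grows exponentially in the observation precision, although the relative entropy stays bounded. For regular vector observations we prove that the same formula is a lower bound, and that $\xi<1$. For a range observation, which is not differentiable at the sensor, the sampler can be inconsistent, and we compute its limit.
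\end{abstract}

\section{Introduction}

A particle filter represents a sequence of posterior distributions by weighted samples, and its accuracy depends on how unequal the weights are. Accurate observations are a standard source of difficulty. They concentrate the posterior near a level set of the observation function, which may be curved or disconnected. The optimal importance density \citep{Doucet2000} is then far from the prior and from any Gaussian.

Particle flows respond by moving prior samples towards the level set over an interval of pseudo-time. An exact flow is available for linear Gaussian models \citep{Daum2010}, and it may be applied to nonlinear models by linearising at each particle \citep{Ding2012}. \citet{Bunch2016} use this \emph{approximate Gaussian flow} as a proposal, with weights calculated from its Jacobian. In their experiments the gain over simpler proposals is greatest when the prior is diffuse or the noise is small.

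Existing theory does not give the accuracy of this sampler in that regime. The stability results of \citet{Dai2021} concern linear Gaussian models. \citet{Li2017} prove invertibility for a modified flow, linearised along an auxiliary trajectory and integrated with small steps. The small-noise cost of conventional proposals is understood for linear models \citep{Agapiou2017,Sanz2021}, and \citet{Schillings2020} prove that Laplace proposals are robust when the posterior concentrates at a point. For concentration near a manifold there are robust Markov chain methods \citep{Au2023}, and \citet{Zhumekenov2026} construct robust particle filters for linear observations, assuming bounded weights in their general analysis.

In this paper we start from a particular feature of the approximate Gaussian flow. Where the derivative of the observation function vanishes, the linearised observation carries no information, and a particle stalls. What do the stalled particles cost? Their likelihood is exponentially small, so they may appear harmless. However, the flow can empty their neighbourhood faster than the posterior does, and the few which remain then carry exponentially large weights.

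For a scalar observation $y=\psi(x)+\text{noise}$, under the regularity and transversality conditions of model~\ref{mod:scalar}, we prove that this mechanism determines the tail of the weights exactly. Let $P_0$ be the prior covariance. At a critical point $c$ of $\psi$, let $a_c^+$ and $-a_c^-$ be the sums of the positive and of the negative eigenvalues of $\operatorname{sign}(y-\psi(c))P_0\nabla^2\psi(c)$. Put
\begin{equation}\label{eq:formula}
 \xi=\max\left\{0,\ \max_{c\,:\,a_c^+>0}\frac{a_c^+-a_c^--\half|y-\psi(c)|}{a_c^+}\right\}.
\end{equation}
The moment of order $\alpha\ge1$ of the normalised weight is bounded uniformly in the noise level if $\alpha\xi<1$, and grows exponentially in the observation precision if $\alpha\xi>1$. We find the growth rate, and deduce the sharp noise-uniform exponent of Monte Carlo convergence. To our knowledge, no such exponent was previously known for this flow on a nonlinear model. All results concern the flow without diffusion, integrated exactly.

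Section~\ref{sec:flow} defines the sampler and shows that it is properly weighted. The main results are in section~\ref{sec:tails}, and section~\ref{sec:applications} applies them to observations used in tracking. The longer proofs are given in the appendices.

\section{Importance Sampling with the Approximate Gaussian Flow}\label{sec:flow}

\subsection{The Flow and its Weights}

\begin{model}\label{mod:basic}
The state $x\in\real^d$ has prior $p(x)=\mathcal N(x\mid m_0,P_0)$, and the observation $y\in\real^k$ has likelihood $\mathcal N(y\mid\psi(x),\varepsilon^2R)$. The matrices $P_0$ and $R$ are positive definite, and $\psi$ is $C^2$.
\end{model}

We vary the noise level $\varepsilon$ and keep everything else fixed. Let $\hat H=D\psi(x)$ and $\hat y=y-\psi(x)+\hat Hx$. Let $\hat m_\lambda$ and $\hat P_\lambda$ be the posterior moments when the likelihood is linearised at $x$ and raised to the power $\lambda\in[0,1]$. The deterministic flow of \citet{Bunch2016} is
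\[
 \frac{dx}{d\lambda}=\hat P_\lambda\hat H^T(\varepsilon^2R)^{-1}\left(\hat y-\half\hat H\hat m_\lambda-\half\hat Hx\right).
\]
It commutes with affine changes of coordinates, so we standardise to $m_0=0$ and $P_0=I$. Put $t=\lambda/\varepsilon^2$, and define
\begin{gather*}
 f=R^{-1/2}(\psi-y),\qquad U=\half|f|^2,\qquad H=Df,\\
 S=(I+tHH^T)^{-1},\qquad r=f-Hx .
\end{gather*}
In standardised units $\hat P_\lambda H^T=H^TS$ and $H\hat m_\lambda=-(I-S)r$. The flow becomes
\begin{equation}\label{eq:flow}
 \dot x_t=v_t(x_t),\qquad v_t=-\half H^TS(f+Sr).
\end{equation}
The noise level now enters only through the final time $T=\varepsilon^{-2}$. We call $U$ the \emph{misfit}. The posterior is $\pi_T\propto\exp(-E_T/2)$, where
\[
 E_t(x)=|x|^2+t|f(x)|^2 .
\]
Along a trajectory we write $E_t$ for $E_t(x_t)$. With $x_0\sim p$, the normalised weight is
\begin{equation}\label{eq:weight}
 w_T=\frac{J_T}{Z_T}\,e^{-(E_T-E_0)/2},\qquad J_T=\det\frac{\partial x_T}{\partial x_0},\qquad Z_T=\int p\,e^{-TU}dx .
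\end{equation}

\subsection{Existence and Proper Weighting}

The weights can correct the proposal only if the flow reaches every point. No growth condition is needed for this.

\begin{theorem}\label{theo:energy}
For model~\ref{mod:basic}, every trajectory satisfies, for $t>0$,
\begin{equation}\label{eq:energy}
 0\le\dot E_t=|Sr|^2\le E_t/t .
\end{equation}
For every $T\ge0$ the map $x_0\mapsto x_T$ is a $C^1$ diffeomorphism of $\real^d$, and $\E[w_Th(x_T)]=\pi_T(h)$ for all bounded measurable $h$.
\end{theorem}

\begin{proof}
Since $S(Hx+tHH^Tf)=f-Sr$,
\[
 \dot E_t=|f|^2+2(x+tH^Tf)^Tv_t=|f|^2-(f-Sr)^T(f+Sr)=|Sr|^2 .
\]
The vector $\sqrt t\,Sr$ is the image of $(x,\sqrt tf)$ under $X=S\,[-\sqrt tH,\ I]$, and $XX^T=S\preceq I$. This proves \eqref{eq:energy}.

The drift is $C^1$, so solutions exist locally and are unique. Because $E_t/t$ is non-increasing, no solution escapes in finite forward time. Because $|x_s|^2\le E_t$ for $s\le t$, none escapes backwards before time zero. The map is therefore a diffeomorphism, and the last claim is the change of variables formula.
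\end{proof}

\subsection{The Tail Index}

We measure the weights by their \emph{noise-uniform tail index},
\[
 \xi=\inf\Big\{1/\alpha\ :\ \alpha\ge1,\ \sup_{T\ge0}\E[w_T^\alpha]<\infty\Big\}\in[0,1].
\]
This is a uniform version of the Pareto shape parameter used as a diagnostic by \citet{Vehtari2024}. If $\xi<1/2$, the weight variance is bounded. If $\xi<1$, the relative entropy $\E[w_T\log w_T]$ is bounded. The latter governs the sample size needed for a fixed accuracy \citep{Chatterjee2018}.

\section{Weight Tails for Gaussian Flows}\label{sec:tails}

\subsection{Rest Points}

A \emph{rest point} is a point $c$ with $\nabla U(c)=0$ and $U(c)>0$. Let $A_c$ be the symmetric operator obtained by restricting the quadratic form $\nabla^2U(c)$ to $\ker H(c)$. We call $c$ \emph{nondegenerate} if $A_c$ is invertible. Let $\Lambda_c^+$ and $-\Lambda_c^-$ be the sums of the positive and of the negative eigenvalues of $-A_c$. Put
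\[
 G_c=\Lambda_c^+-\Lambda_c^--U(c),\qquad
 \xi_c=\begin{cases}G_c/\Lambda_c^+&\text{if }G_c>0,\\0&\text{otherwise.}\end{cases}
\]
Informally, a particle remains near $c$ for a time $T$ with probability about $e^{-\Lambda_c^+T}$. Meanwhile its Jacobian changes by a factor $e^{(\Lambda_c^+-\Lambda_c^-)T}$ and its likelihood by $e^{-U(c)T}$, so its weight is about $e^{G_cT}$.

\subsection{Bounds for Vector Observations}

\begin{model}\label{mod:regular}
In addition to model~\ref{mod:basic}, $\psi$ is $C^3$ with bounded second derivatives, and $f$ has a zero. There is $\delta>0$ such that $HH^T\succeq\delta^2I$ wherever $|f|\le\delta$.
\end{model}

\begin{theorem}\label{theo:vector}
The following hold for model~\ref{mod:regular}.
\begin{enumerate}
\item[(a)] $\xi<1$. If $HH^T\succeq\delta^2I$ everywhere, then $\xi=0$.
\item[(b)] Let $c$ be a nondegenerate rest point with $G_c>0$. For every $\eta>0$ and all sufficiently large $T$,
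\[
 \Prob\big(w_T\ge e^{(G_c-\eta)T}\big)\ge e^{-(\Lambda_c^++\eta)T}.
\]
In particular, $\xi\ge\xi_c$.
\end{enumerate}
The two parts are proved in appendices~\ref{app:basic} and~\ref{app:lower}.
\end{theorem}

\subsection{The Exact Index for Scalar Observations}

When $k=1$ and $y$ is a regular value of $\psi$, the rest points are the critical points of $\psi$, and $A_c=f(c)\nabla^2f(c)$.

\begin{model}\label{mod:scalar}
In addition to model~\ref{mod:basic}, $k=1$ and:
\begin{enumerate}
\item[(i)] $\psi$ is $C^3$ with bounded Hessian, and $|\nabla\psi|$ is bounded away from zero outside a compact set.
\item[(ii)] The critical points of $\psi$ are nondegenerate, and $y$ is a regular value in the range of $\psi$.
\item[(iii)] For the flow of $-\nabla U$ in standardised coordinates, the unstable manifold of each rest point is transverse to the stable manifold of every other.
\end{enumerate}
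\end{model}

This is a special case of model~\ref{mod:regular}, with finitely many rest points. Condition (iii) is the usual Morse--Smale condition \citep{Palis1982}. It holds automatically if there is at most one saddle, and in particular when $d=1$.

\begin{theorem}\label{theo:main}
The following hold for model~\ref{mod:scalar}, with empty maxima read as zero.
\begin{enumerate}
\item[(a)] $\xi=\max_c\xi_c$, which is formula \eqref{eq:formula}.
\item[(b)] For every $\alpha\ge1$,
\[
 \lim_{T\to\infty}\frac1T\log\E[w_T^\alpha]=\max\Big\{0,\ \max_c\,(\alpha G_c-\Lambda_c^+)\Big\}.
\]
\item[(c)] If $\xi>0$, then $\sup_T\Prob(w_T>z)=z^{-1/\xi+o(1)}$ as $z\to\infty$.
\item[(d)] Suppose that $\xi=\xi_c>0$, and that $U\to0$ along some orbit in the unstable manifold of $c$. Then also $\liminf_{T\to\infty}\Prob(w_T>z)=z^{-1/\xi+o(1)}$.
\end{enumerate}
The proof occupies appendices~\ref{app:path}--\ref{app:main}.
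\end{theorem}

The proof also shows that all moments are finite at each fixed noise level. The power law emerges as the noise decreases, and under the hypothesis of (d) it persists in the limit.

The main difficulty is the upper bound. A particle may linger at several rest points in succession, and contraction at one saddle might aim it at the next. We use transversality to show that each visit still has its full cost in probability.

\subsection{Rate of Convergence}

For $N$ independent particles, define the worst-case mean absolute error
\[
 e_N=\sup_{T\ge0}\ \sup_{|h|\le1}\ \E\left|\frac{\sum_iw_T^{(i)}h(x_T^{(i)})}{\sum_iw_T^{(i)}}-\pi_T(h)\right| .
\]

\begin{corollary}\label{cor:rate}
For model~\ref{mod:scalar}, $e_N=N^{-\min\{1/2,\,1-\xi\}+o(1)}$. If $\xi<1/2$, then $e_N$ is of exact order $N^{-1/2}$. If $\xi>1/2$, the lower bound holds however the particles are reweighted.
\end{corollary}

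\begin{proof}
The error is at most
\[
 \Big|N^{-1}\sum_iw_T^{(i)}-1\Big|+\Big|N^{-1}\sum_iw_T^{(i)}h(x_T^{(i)})-\pi_T(h)\Big| .
\]
Independent centred variables satisfy $\E|\sum X_i|^\alpha\le2\sum\E|X_i|^\alpha$ for $1\le\alpha\le2$ \citep{Bahr1965}. Hence $e_N=O(N^{1/\alpha-1})$ for every such $\alpha$ with $\alpha\xi<1$. Taking $T=0$ gives a lower bound of order $N^{-1/2}$.

Now let $\xi>1/2$ and $z=N^{\xi+\eta}$. By theorem~\ref{theo:main}(c) we can choose $T$ with $\Prob(w_T>z)=z^{-1/\xi+o(1)}=o(1/N)$. The final states with weight above $z$ form a set of posterior probability at least $z^{1-1/\xi+o(1)}$. With probability tending to one it contains no particle, and then any weighted average estimates its probability as zero. Let $\eta\to0$.
\end{proof}

Truncating or smoothing the weights therefore cannot restore the usual rate when $\xi>1/2$.

\section{Applications in Particle Filtering}\label{sec:applications}

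When the flow targets the optimal importance density, $m_0$ is the predicted mean of an ancestor and $P_0$ is the transition covariance. Formula \eqref{eq:formula} does not involve $m_0$. Under model~\ref{mod:scalar} with a constant transition covariance, the incremental weight thus has the same conditional index for every ancestor. In this section we use the original coordinates, with $R=I$.

\subsection{Smooth Observations}

\paragraph{Squared range.} For $\psi(x)=|x|^2$ and $y>0$,
\[
 \xi=\Big(1-\frac{y}{4\trace P_0}\Big)_+,\qquad
 \lim_{\varepsilon\to0}\varepsilon^2\log\E[w_T^2]=y\,(2\trace P_0-y)_+ .
\]
A centred prior predicts $y=\trace P_0$. At this value $\xi=3/4$, the noise-uniform rate is $N^{-1/4+o(1)}$, and the weight variance is $\exp\{(y^2+o(1))/\varepsilon^2\}$. Sampling from the prior gives a second moment $Z_{2T}/Z_T^2$, which is only of order $1/\varepsilon$ by lemma~\ref{lem:basic}. Judged by variance, the flow is exponentially worse than the prior, even though it attains any fixed accuracy with a bounded number of particles.

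\paragraph{Closed level surfaces.} Under model~\ref{mod:scalar}, suppose that $\{\psi=y\}$ encloses a bounded region and $P_0=\sigma^2I$. The misfit has a local maximum $c$ in that region, so
\[
 \xi\ge1-\frac{|y-\psi(c)|}{2\sigma^2|\trace\nabla^2\psi(c)|}.
\]
The convergence exponent tends to zero as the prior becomes diffuse.

\paragraph{Two sensors.} Let $d\ge2$, $P_0=\sigma^2I$ and $\psi(x)=(|x-a|^2,|x+a|^2)$ with $a\ne0$. Suppose both readings equal $y>|a|^2$. Theorem~\ref{theo:vector} at the origin gives
\[
 1-\frac{y-|a|^2}{4(d-1)\sigma^2}\le\xi<1 .
\]

\subsection{Range Observations}

For a sensor at height $h$ above the state space, $\psi(x)=(|x|^2+h^2)^{1/2}$. If $y>h$, then $\xi=(1-h(y-h)/(2\trace P_0))_+$, which tends to one as $h\to0$. The limit $\psi(x)=|x|$ is the test model of \citet{Bunch2016}. It violates their differentiability assumption at a single point, and this is enough to lose consistency.

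\begin{proposition}\label{prop:range}
Let $\psi(x)=|x|$, $P_0=I$ and $|m_0|<2y$. For each $T>0$ the flow misses a neighbourhood of the origin. As $N\to\infty$, the weighted particles converge to the posterior conditioned on the image of the flow. As $T\to\infty$, the density of $\theta=x/|x|$ under this law tends to a multiple of
\[
 e^{y\,\theta^Tm_0}\,\Phi(\theta^Tm_0),
\]
where $\Phi$ is the standard normal distribution function. Under the posterior it tends to a multiple of $e^{y\,\theta^Tm_0}$. If $m_0=0$, the posterior mass missed tends to $1/2$.
\end{proposition}

\begin{proof}
On the ray with direction $\theta$ we have $\hat H=\theta^T$ and $\hat y=y$, and the drift is radial. Each particle therefore follows an exact linear Gaussian flow. With $\mu=\theta^Tm_0$ and $s=(1+T)^{-1/2}$,
\[
 |x_T|=b+s|x_0|,\qquad b=(1-s)\{y(1+s)-\mu s\}>0 .
\]
The flow is injective, with image $\{|x|>b\}$, and the weights are the correct density ratio on this image. The law of large numbers gives the conditional law.

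In polar coordinates the posterior density is proportional to
\[
 |x|^{d-1}\exp\{-\half|x|^2+\mu|x|-\half T(|x|-y)^2\}.
\]
By dominated convergence, $(\theta,(|x|-y)/s)$ converges in total variation to an independent pair, the first with density proportional to $e^{y\mu}$ and the second standard normal. Finally, $(b-y)/s\to-\mu$.
\end{proof}

\section{Discussion and Conclusions}

Under model~\ref{mod:regular}, Gaussian flow importance sampling converges at a polynomial rate uniformly over the noise level. Under model~\ref{mod:scalar} we have found the exponent, which can be arbitrarily close to zero. It is determined by the value and curvature of $\psi$ at finitely many points away from the observed level set. A run which contains no stalled particle does not see their weights, so a high empirical effective sample size is compatible with these results.

Several ingredients have precedents.
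\begin{itemize}
\item Rare paths with very large weights are a known cause of failure in rare event simulation \citep{Glasserman1997}. \citet{Dupuis2015} study the harm done by rest points in importance sampling for small-noise diffusions. Here the dynamics are deterministic, and the large weights come from the Jacobian.
\item \citet{Dai2021} show that the linear Gaussian flow conserves a quadratic form. Theorem~\ref{theo:energy} gives two monotonicity laws which survive relinearisation.
\item The relation between lingering probabilities and unstable Jacobians goes back to the volume lemma of \citet{Bowen1975}. Lemmas~\ref{lem:survival} and~\ref{lem:volume} are versions suited to our setting, proved by the standard Lyapunov--Perron and inclination arguments.
\end{itemize}

We have not determined $\xi$ exactly for vector observations, where $H$ may lose rank along curves or surfaces. Nor have we decided whether the moment of order exactly $1/\xi$ is bounded. Constants depend on the model, including its dimension. Discretisation error and flows with diffusion remain to be analysed.

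\appendix

\section{General Weight Estimates: Proof of Theorem~\ref{theo:vector}(a)}\label{app:basic}

Throughout the appendices, constants may change from line to line but never depend on $x_0$ or $T$. We write $L=E_T(x_T)$, so that $E_t\le L$ on $[0,T]$. Define $\chi$ by
\[
 \operatorname{div}v_t=-\half\trace(SHH^T)+\chi .
\]
By Liouville's formula, $\log J_T$ is the integral of this divergence along the trajectory.

\begin{lemma}\label{lem:basic}
For model~\ref{mod:regular},
\begin{gather}
 |\chi|\le C\|S\|(E_t/t)^{1/2},\qquad \int_0^T|\chi|\,dt\le C(1+L),\label{eq:chi}\\
 0\le\int_0^T\trace(SHH^T)\,dt\le k\log\{1+C(1+L)T\},\label{eq:trace}\\
 \log w_T\le-\half(L-E_0)+\int_0^T\chi\,dt+C\log(2+L).\label{eq:logw}
\end{gather}
For each $\beta>0$, the integral $\int e^{-\beta E_T(x)}dx$ lies between positive multiples of $(1+T)^{-k/2}$. In particular, so does $Z_T$.
\end{lemma}

\begin{proof}
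For a partial derivative $\partial$, we have $\partial S=-tS(\partial H\,H^T+H\,\partial H^T)S$ and $\partial r=-(\partial H)x$. Thus
\[
 -2\partial v_t=H^TS\,\partial f+(\partial H^T S+H^T\partial S)(f+Sr)+H^TS(\partial S)r-H^TS^2(\partial H)x .
\]
The first term gives the trace in the divergence, and the others give $\chi$. Put $W=\sqrt tH^TS$ and $e=(E_t/t)^{1/2}$. Then $\|W\|^2\le\|S\|\le1$ and $\|tH^TSH\|\le1$. Each of $|f|$, $|Sr|$ and $|x|/\sqrt t$ is at most $e$, and $|Wr|\le2e$. The pointwise bound in \eqref{eq:chi} now follows from
\begin{align*}
 H^T\partial S&=-W(\partial H)W-tH^TSH(\partial H^T)S,\\
 H^TS(\partial S)r&=-WS(\partial H)Wr-WW^T(\partial H^T)Sr,\\
 H^TS^2(\partial H)x&=WS(\partial H)x/\sqrt t .
\end{align*}
For $t\ge L/\delta^2$ we have $|f|\le\delta$, and so $\|S\|\le(1+\delta^2t)^{-1}$. Splitting the integral at $L/\delta^2$ completes \eqref{eq:chi}. Inequality \eqref{eq:trace} follows from $\|H\|^2\le C(1+L)$.

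Next we claim that
\begin{equation}\label{eq:sublevel}
 \Leb\{x:E_T(x)\le\ell\}\le C(1+\ell)^{(d+k)/2}(1+T)^{-k/2}.
\end{equation}
This is immediate if $T\le\max\{1,\ell/\delta^2\}$. Otherwise, cover $\{|x|^2\le\ell\}$ by $C(1+\ell)^{d/2}$ balls of fixed radius, on each of which $H$ varies by at most $\delta/2$. If such a ball meets the sublevel set at $x_*$, then $|f(x_*)|\le\delta$. Within the ball, $|f(x)-f(x')|\ge\delta|x-x'|/2$ whenever $x-x'$ is in the row space of $H(x_*)$. The corresponding $k$-dimensional slices of the sublevel set have diameter at most $C\sqrt{\ell/T}$, and Fubini's theorem gives \eqref{eq:sublevel}.

The upper bound on $\int e^{-\beta E_T}dx$ follows. For the lower bound, use $f$ as $k$ of the coordinates near one of its zeros.

Finally, $k/(1+t)-\trace(SHH^T)\le k\|S\|/(1+t)$, and the integral of the right side is at most $C\log(2+L)$. Substituting this and the lower bound on $Z_T$ into \eqref{eq:weight} gives \eqref{eq:logw}.
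\end{proof}

By the lemma, $\log w_T\le C(1+L)$. Theorem~\ref{theo:energy} then gives
\[
 \E[w_T^\alpha]\le\int e^{C(\alpha-1)(1+E_T(x))}\pi_T(x)\,dx,
\]
which is bounded in $T$ when $C(\alpha-1)<1/2$. If $HH^T\succeq\delta^2I$ everywhere, the pointwise bound on $\chi$ gives $\log w_T\le C(1+\sqrt L)$, and every moment is bounded. \qed

\section{Stalled Particles: Proof of Theorem~\ref{theo:vector}(b)}\label{app:lower}

\begin{lemma}\label{lem:survival}
Let $M$ be diagonalisable over $\real$, and let $\Lambda$ be the sum of its positive eigenvalues. For each $\eta>0$ there are $\theta,C>0$ with the following property. Suppose that $x_t^*$ solves a $C^1$ equation $\dot x=b_t(x)$ on $[0,\tau]$, and that $\|Db_t(x)-M\|\le\theta$ whenever $|x-x_t^*|\le\varrho$. Then the initial points whose solutions stay within $\varrho$ of $x_t^*$ on $[0,\tau]$ have measure at least $C^{-1}\varrho^de^{-(\Lambda+\eta)\tau}$.
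\end{lemma}

\begin{proof}
After a linear change of coordinates we may take $M$ diagonal. Write $x-x^*=(u^+,u^-)$, where $u^+\in\real^n$ corresponds to the positive eigenvalues. Let $\mu$ be the least of these, or $1$ if there are none. Fix $0<\nu<\min\{\mu,\eta/(2d)\}$. We have $\dot u=Mu+Q_t(u)$, where $Q_t(0)=0$ and $Q_t$ is $\theta$-Lipschitz.

Prescribe $|u_\tau^+|\le\varrho/4$ and $|u_0^-|\le\varrho e^{-\nu\tau}/4$, and consider
\begin{align*}
 u_t^-&=e^{tM}u_0^-+\int_0^te^{(t-s)M}Q_s^-(u_s)\,ds,\\
 u_t^+&=e^{(t-\tau)M}u_\tau^+-\int_t^\tau e^{(t-s)M}Q_s^+(u_s)\,ds .
\end{align*}
If $\theta\{\nu^{-1}+(\mu-\nu)^{-1}\}\le1/2$, the right sides define a contraction of the ball of radius $\varrho$ in the norm $\sup_te^{\nu(\tau-t)}|u_t|$. Hence, for each such $u_0^-$, the map $u_0^+\mapsto u_\tau^+$ carries the surviving initial points onto a set containing the ball of radius $\varrho/4$.

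By the variational equation, the flow expands $n$-dimensional volume by at most $e^{(\Lambda+n\theta)\tau}$ along a surviving solution. Each slice therefore has surviving measure at least $C^{-1}\varrho^ne^{-(\Lambda+n\theta)\tau}$. Take $d\theta\le\eta/2$ and integrate over $u_0^-$.
\end{proof}

\paragraph{The drift near $c$.} Fix $\eta\in(0,1)$, put $u=x-c$, and consider the region $\eta T\le t\le T+1$, $|u|\le T^{-4/5}$. Until the last step, implied constants may depend on $\eta$. With $\Gamma=H^TH$ and $P=(I+t\Gamma)^{-1}$, equation \eqref{eq:flow} reads
\begin{equation}\label{eq:stateform}
 v_t=-\half(P+P^2)\nabla U+\half P^2\Gamma x .
\end{equation}
Let $\Pi(x)$ be the spectral projection for those eigenvalues of $\Gamma(x)$ which tend to zero as $x\to c$. It is $C^2$ near $c$, and $\Pi_c=\Pi(c)$ projects onto $\ker H(c)$.

The matrix $\Gamma\Pi$ is $C^2$, positive semidefinite and zero at $c$. It is therefore $O(|u|^2)$, with derivative $O(|u|)$. Also
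\[
 P=(I+t\Gamma\Pi)^{-1}\Pi+\{I+t(\Gamma+\Pi)\}^{-1}(I-\Pi),
\]
and the second term and its spatial derivative are $O(1/T)$. Thus $P=\Pi_c+o(1)$ and $DP=O(T^{1/5})$. Since $\nabla U=O(T^{-4/5})$ and $P^2\Gamma=(P-P^2)/t$, differentiating \eqref{eq:stateform} gives
\begin{equation}\label{eq:M}
 Dv_t=M+o(1),\qquad M=-\Pi_c\nabla^2U(c),
\end{equation}
uniformly on the region. As $A_c$ is invertible, $M$ is diagonalisable over $\real$. Its nonzero eigenvalues are those of $-A_c$.

\paragraph{A trajectory which stays near $c$.} If $H(c)=0$, the constant trajectory will do. In general we use Wa\.zewski's retraction argument. The functions $F=\Pi_c\Pi\nabla U$ and $Y=(I-\Pi_c)u$ are local coordinates at $c$, again because $A_c$ is invertible. From \eqref{eq:stateform},
\[
 \Pi v_t=-F+o(|F|)+O(|u|^2),\qquad (I-\Pi)v_t=O(|u|/T+T^{-2}).
\]
Since $(I-\Pi_c)\Pi=O(|u|)$, it follows that
\begin{align*}
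 \dot F&=-A_cF+o(|F|)+O(|u|^2+|u|/T+T^{-2}),\\
 \dot Y&=O(|u||F|+|u|^3+|u|/T+T^{-2}).
\end{align*}
Split $F=(F^+,F^-)$ according to the signs of the eigenvalues of $-A_c$. On the box $|F^\pm|\le T^{-3/2}$, $|Y|\le T^{-9/10}$, these equations reduce to
\[
 \dot F=-A_cF+o(T^{-3/2}),\qquad \dot Y=O(|Y|/T+T^{-2}).
\]
Start trajectories at time $\eta T$ from the disc $F^-=0$, $Y=0$. Gronwall's inequality gives $Y=O(1/T)$ while they remain in the box. For large $T$, the drift points strictly inwards where $|F^-|=T^{-3/2}$, and strictly outwards where $|F^+|=T^{-3/2}$. If every trajectory reached the latter face by time $T$, the exit value of $F^+$ would define a continuous retraction of the disc onto its boundary. So some trajectory stays in the box on $[\eta T,T]$.

\paragraph{Probability and weight.} Apply lemma~\ref{lem:survival} to this trajectory, using \eqref{eq:M} and $\varrho=1/T$. For large $T$ we obtain a set $\Omega$ of states at time $\eta T$, of measure at least $e^{-(\Lambda_c^++2\eta)T}$, whose trajectories remain in the region. Along them,
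\[
 E_T=\{2U(c)+o(1)\}T,\qquad \log(J_T/J_{\eta T})=\{\Lambda_c^+-\Lambda_c^-+o(1)\}(1-\eta)T .
\]
They extend back to time zero by theorem~\ref{theo:energy}. For large $T$ we have $E_0\le E_{\eta T}\le C\eta T$, with $C$ independent of $\eta$. Inequalities \eqref{eq:chi} and \eqref{eq:trace} give $|\log J_{\eta T}|\le C\eta T$ in the same sense. Hence
\[
 \Prob(x_{\eta T}\in\Omega)=\int_\Omega\frac{p(x_0)}{J_{\eta T}}\,dx_{\eta T}\ge e^{-(\Lambda_c^++C\eta)T}.
\]
Since $Z_T\le1$, on this event $\log w_T\ge(G_c-C\eta)T$. As $\eta$ was arbitrary, the probability bound follows. It implies that $\E[w_T^\alpha]\to\infty$ whenever $\alpha G_c>\Lambda_c^+$. \qed

\section{Particle Motion for a Scalar Observation}\label{app:path}

From now on assume model~\ref{mod:scalar}. Write $g=\nabla f$, and let $\phi^s$ be the flow of $-\nabla U=-fg$. It exists for all $s\ge0$, since $|f|$ decreases along it and $g$ grows at most linearly. We reserve the word \emph{orbit} for this flow.

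Let $B_c$ be the closed ball of radius $\rho$ about a rest point $c$. We take $\rho$ small enough that the doubled balls are disjoint and $|f|>\delta$ on them. Along an orbit, with $u=x-c$,
\[
 \frac{d^2}{ds^2}|u|^2=4|A_cu|^2+O(|u|^3)\ge\mu^2|u|^2
\]
in a fixed ball about $c$, for some $\mu>0$. An orbit leaving $B_c$ therefore goes on to leave that fixed ball, and loses a fixed amount of $U$. For small $\rho$ it cannot return. So the forward orbit of $x$ meets $B_c$ in a single time interval, whose length we denote by $\sigma_c(x)\in[0,\infty]$. On a segment of duration $\tau$ in $B_c$, the maximum principle gives
\begin{equation}\label{eq:cosh}
 |u(s)|^2\le\rho^2\big(e^{-\mu s}+e^{-\mu(\tau-s)}\big).
\end{equation}

The drift $v_t=-\half S(f+Sr)g$ is parallel to $g$, so each particle stays on one gradient line of $f$. On the doubled balls $r/f=1+O(\rho)$, and hence
\begin{equation}\label{eq:clock}
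 v_t=-b\nabla U,\qquad b=\half S(1+S)\{1+O(\rho)\}>0 .
\end{equation}
There the particle follows an orbit with clock $ds=b\,dt$. Put
\[
 I_c=\{t\le T:x_t\in B_c\},\qquad s_c=\int_{I_c}b\,dt .
\]
Below, $C_0$ denotes constants which do not depend on $\rho$.

\begin{lemma}\label{lem:path}
For all sufficiently small $\rho$,
\begin{gather}
 \sum_cs_c\le(1+C_0\rho)\min\{T,L/\delta^2\},\label{eq:total}\\
 \Big|\int_{I_c}\dot E_t\,dt-2U(c)s_c\Big|+\Big|\int_{I_c}\chi\,dt-(\Lambda_c^+-\Lambda_c^-)s_c\Big|\le C_0\{\rho s_c+\log(2+L)\},\label{eq:inside}\\
 \int_{[0,T]\setminus\bigcup I_c}|\chi|\,dt\le C_\rho\sqrt L .\label{eq:outside}
\end{gather}
If the particle is in a doubled ball at a time $t_*$ no later than its first visit to $\bigcup B_c$, then $s_c\le\sigma_c(x_{t_*})$ for every $c$.
\end{lemma}

\begin{proof}
By \eqref{eq:clock}, a point of a doubled ball can only be crossed in the direction of decreasing $|f|$. After occupying such a point, the particle is confined to the half of its gradient line which starts in that direction. This half consists of the forward orbit, possibly followed by a zero of $f$ and points beyond it. Beyond the zero $|f|$ increases, so no ball there can be entered. It follows that each $I_c$ is an interval, and that the last assertion holds.

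In the balls $t\le L/\delta^2$ and $b\le1+C_0\rho$, which gives \eqref{eq:total}. Outside them $|g|$ is bounded below, so \eqref{eq:outside} follows from the pointwise bound in \eqref{eq:chi}.

Direct differentiation gives
\[
 \chi=-\half S(f+Sr)\trace\nabla^2f+tS^2(f+2Sr)\,g^T\nabla^2f\,g+\half S^2g^T\nabla^2f\,x .
\]
In $B_c$ we have $b\ge S/4$ and $g=O(\rho)$. Using $tS|g|^2=1-S$ and $\dot E_t=S^2r^2$,
\[
 \dot E_t/b=2U(c)+O(\rho)+O(1-S),\qquad \chi/b=\Lambda_c^+-\Lambda_c^-+O(\rho)+O(1-S).
\]
Finally, $1-S\le\min\{1,C_0L|u|^2\}$. By \eqref{eq:cosh}, its integral with respect to $s$ is at most $C_0\log(2+L)$. This proves \eqref{eq:inside}.
\end{proof}

\section{The Volume of Lingering Orbits}\label{app:volume}

\begin{lemma}\label{lem:volume}
Fix $\eta\in(0,1)$. For a vector $n=(n_c)$ of non-negative numbers, put
\[
 \mathcal A_n=\{x:\sigma_c(x)\ge n_c\text{ for all }c\},\qquad \kappa_n=\exp\Big\{-(1-\eta)\sum_c\Lambda_c^+n_c\Big\}.
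\]
If $\rho$ is sufficiently small, then for each compact $K$ there is $C$ such that $\Leb(K\cap\mathcal A_n)\le C\kappa_n$ for all $n$.
\end{lemma}

\begin{proof}
We use two standard facts about a hyperbolic equilibrium $c$ \citep[chapter~2]{Palis1982}. First, its stable and unstable manifolds $W^s(c)$ and $W^u(c)$ are $C^1$, and tangent at $c$ to the corresponding eigenspaces. Second, if $q\in W^s(c)$ and $V$ is complementary to $T_qW^s(c)$, then $D\phi^s(q)V\to T_cW^u(c)$ as $s\to\infty$. This is the inclination lemma.

For a subspace $V$ and $0<\theta\le1/2$, call a Borel set $Z$ \emph{$(V,\theta)$-flat} if $\operatorname{dist}(x-x',V)\le\theta|x-x'|$ for all $x,x'\in Z$. Such a set is a Lipschitz graph over a subset of $V$. Let $\vol$ denote Hausdorff measure of dimension $\dim V$. Call $(q,V)$ \emph{good} if there are a neighbourhood $O$ of $q$ and constants $\theta,C$ such that
\[
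 \vol(Z\cap\mathcal A_n)\le C\kappa_n
\]
for all $n$ and all $(V,\theta)$-flat $Z\subset O$. Two rules follow from the definition.
\begin{enumerate}
\item[(R1)] If $V'\subset V$ and $(q,V')$ is good, then so is $(q,V)$. Indeed, the parts of $Z$ lying over translates of $V'$ are $(V',\theta)$-flat, and Fubini's theorem applies.
\item[(R2)] If $(\phi^sq,D\phi^s(q)V)$ is good, then so is $(q,V)$. Near $q$, the map $\phi^s$ changes volumes by bounded factors. Its images are as flat as required if $O$ and $\theta$ are small, and it reduces each $\sigma_c$ by at most $s$.
\end{enumerate}
We claim that $(q,V)$ is good if $q$ lies in no $W^s(c)$, or if $q\in W^s(c)$ and $V+T_qW^s(c)=\real^d$. Taking $V=\real^d$ and covering $K$ then proves the lemma.

\emph{Orbits which do not converge to a rest point.} We have $dU/ds=-2U|g|^2$. If $U$ does not tend to zero, then $\int|g|^2ds<\infty$. The orbit then spends finite time outside any neighbourhood of the rest points, and so converges to one of them. In the present case, therefore, $U\to0$. All nearby orbits fall below the level of the balls in bounded time. Every $\sigma_c$ is bounded near $q$, and $(q,V)$ is good.

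\emph{Orbits which converge to $c$.} We use induction over the rest points, in increasing order of $U(c)$. If $\Lambda_c^+=0$, nearby orbits remain in $B_c$ after a bounded time. The other $\sigma_{c'}$ are then bounded near $q$, and the claim follows.

Suppose $\Lambda_c^+>0$. Choose $C^1$ coordinates $(u^+,u^-)$ near $c$, agreeing to first order with the eigenspace coordinates, in which the local unstable manifold is $u^-=0$. Say that a set has slope $\vartheta$ if $|\Delta u^-|\le\vartheta|\Delta u^+|$ for each pair of its points. There is $\zeta<1$ such that, for small $\rho$, on subsets of $B_c$ with slope at most one the map $\phi^1$ satisfies
\[
 |u^-_{\rm new}|\le\zeta|u^-|,\qquad |\Delta u^+_{\rm new}|\ge|\Delta u^+|,\qquad
 |\Delta u^-_{\rm new}|\le\zeta|\Delta u^-|+\omega(\max|u^-|)\,|\Delta u^+| .
\]
These follow from the mean value inequality. Here $\omega$ is increasing and tends to zero at zero, because $\partial u^-_{\rm new}/\partial u^+$ vanishes on $u^-=0$.

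For points which remain in $B_c$, the successive slopes are thus bounded by the solution of
\[
 \vartheta_{j+1}=\zeta\vartheta_j+\omega(2\rho\zeta^j).
\]
Choose $\vartheta_0$ small, and then $\rho$ small. We obtain $\vartheta_j\le\vartheta_0$ for all $j$, and $\vartheta_j\to0$. The unstable determinant of $D\phi^1(c)$ is $e^{\Lambda_c^+}$. By the area formula, we can also arrange that each step multiplies the volume of these sets by at least $e^{(1-\eta)\Lambda_c^+}$.

By (R1), (R2) and the inclination lemma, we may assume that $q$ and $V$ are as close as we please to $c$ and $T_cW^u(c)$, and that the forward orbit of $q$ lies in the interior of $B_c$. For small $O$ and $\theta$, each flat $Z\subset O$ then has slope $\vartheta_0$. Let
\[
 Z_m=\{x\in Z:m\le\sigma_c(x)<m+1\}.
\]
The remaining points, with $\sigma_c=\infty$, have zero volume by the expansion bound.

The set $\phi^m(Z_m)$ has slope $\vartheta_m$. As $m\to\infty$ it approaches, uniformly in $Z$, the compact set
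\[
 \mathcal F=\{x\in B_c:u^-=0,\ \phi^1x\notin\operatorname{int}B_c\}\subset W^u(c)\setminus\{c\}.
\]
For $q'\in\mathcal F$, any rest point to which $q'$ converges has smaller misfit than $c$. By transversality and the cases already established, $(q',T_{q'}W^u(c))$ is good. Cover $\mathcal F$ by finitely many sufficiently small neighbourhoods of this kind. There is then $m_0$ such that
\[
 \vol\big(\phi^m(Z_m)\cap\mathcal A_{n'}\big)\le C\kappa_{n'}\qquad(m\ge m_0),
\]
where $n'$ is $n$ with $n_c$ replaced by zero. Shrinking $O$ makes $Z_m$ empty for $m<m_0$. Orbits from $Z_m$ meet no other ball before time $m$, so
\[
 \vol(Z\cap\mathcal A_n)\le C\kappa_{n'}\sum_{m>n_c-1}e^{-(1-\eta)\Lambda_c^+m}\le C\kappa_n .
\]
This completes the induction.
\end{proof}

\section{The Exact Index: Proof of Theorem~\ref{theo:main}}\label{app:main}

\paragraph{Upper bound on the moments.} Fix $\alpha\ge1$ and $\beta\in(0,1)$. Let $\eta$ be small, and take $\rho\le\eta$ small enough for the preceding lemmas. Partition the initial states into cells
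\[
 \ell\le L<\ell+1,\qquad n_c\le s_c<n_c+1\quad\text{for all }c,
\]
indexed by non-negative integers. By \eqref{eq:total}, a non-empty cell has $\sum n_c\le C_0(1+\ell)$, so there are polynomially many for each $\ell$. Write $\mathcal E$ for any bound of the form $C_0\eta\ell+C$, where $C_0$ depends only on the model and $\alpha$, while $C$ may also depend on $\eta$ and $\rho$. Terms of order $\sqrt\ell$ or $\log(2+\ell)$ are absorbed in $\mathcal E$.

We first show that
\begin{equation}\label{eq:cell}
 \Leb(\text{cell})\le\exp\Big\{-\sum_c\Lambda_c^+n_c+\mathcal E\Big\}.
\end{equation}
If $n=0$, this follows from $|x_0|^2\le\ell+1$. Otherwise, each particle in the cell first meets a ball at some time $t_1\le(\ell+1)/\delta^2$. Let $K$ be the union of the doubled balls. The speed on $K$ is bounded uniformly in $t$. Hence there is a fixed $h>0$ such that the particle is in $K$ at time $t_*=h\lfloor t_1/h\rfloor$.

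By lemma~\ref{lem:path}, $x_{t_*}\in K\cap\mathcal A_n$. By \eqref{eq:trace} and \eqref{eq:outside}, applied up to time $t_*$, we have $J_{t_*}\ge e^{-\mathcal E}$. There are at most $C(1+\ell)$ possible values of $t_*$. Changing variables for each of them and applying lemma~\ref{lem:volume} gives \eqref{eq:cell}.

Put $Q=\sum_cU(c)n_c$. Since $\dot E_t\ge0$ everywhere, \eqref{eq:inside} gives $\half(L-E_0)\ge Q-\mathcal E$. From \eqref{eq:logw}, \eqref{eq:inside} and \eqref{eq:outside},
\begin{align*}
 \log\{p(x_0)w_T^\alpha\}
 &\le-\half L-\half(\alpha-1)(L-E_0)+\alpha\sum_c(\Lambda_c^+-\Lambda_c^-)n_c+\mathcal E\\
 &\le-(\half\ell-Q)+\alpha\sum_cG_cn_c+\mathcal E\\
 &\le-\beta(\half\ell-Q)+\alpha\sum_cG_cn_c+\mathcal E .
\end{align*}
The last line uses $\half\ell-Q\ge-\mathcal E$. The cell therefore contributes at most
\[
 \exp\Big\{-\half\beta\ell+\sum_c\big(\alpha G_c-\Lambda_c^++\beta U(c)\big)n_c+\mathcal E\Big\}
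\]
to $\E[w_T^\alpha]$. Take $C_0\eta<\beta/2$, use $\sum n_c\le(1+C_0\eta)T$, and sum over the cells. This gives
\begin{equation}\label{eq:upper}
 \E[w_T^\alpha]\le C\exp\Big[(1+C_0\eta)\,T\max\Big\{0,\max_c\big(\alpha G_c-\Lambda_c^++\beta U(c)\big)\Big\}\Big].
\end{equation}

\paragraph{Parts (a)--(c).} If $\alpha\max_c\xi_c<1$, then $\alpha G_c-\Lambda_c^+<0$ for every $c$. This includes the case $\Lambda_c^+=0$, in which $G_c<0$. For small $\beta$, \eqref{eq:upper} is then bounded in $T$. Together with theorem~\ref{theo:vector}(b), this proves (a).

Letting $T\to\infty$, then $\eta\to0$, then $\beta\to0$ in \eqref{eq:upper} gives the upper bound in (b). The lower bound follows from $\E[w_T^\alpha]\ge1$ and theorem~\ref{theo:vector}(b).

For (c), Markov's inequality and (a) give the upper bound. For the lower bound, apply theorem~\ref{theo:vector}(b) at a maximising $c$ with $T=1+(\log z)/(G_c-\eta)$, and let $\eta\to0$.

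\paragraph{Part (d).} Only the lower bound remains. The flow is unchanged by $f\mapsto-f$, so assume $f(c)>0$. Away from $c$, the given orbit has $|g|$ bounded below. It therefore has finite length and ends at a zero of $f$, and its gradient line continues to the level $f=-\delta$. For small $\rho\le\eta$, this arc avoids the other balls.

Choose $q$ on the orbit with $|q-c|=\rho/2$. Choose $\varrho\le\rho/2$ so small that, for points within $\varrho$ of $q$, the time $\sigma_c$ is bounded and the gradient lines down to $f=-\delta$ lie in a fixed compact set which avoids the other balls.

Apply lemma~\ref{lem:survival} to the field $-\nabla U$ along the orbit $\phi^{s-n}(q)$, $0\le s\le n$. We obtain a set of initial states in $B_c$, of prior probability at least $C^{-1}e^{-(\Lambda_c^++\eta)n}$, whose orbits stay in $B_c$ until time $n$ and are then within $\varrho$ of $q$. For these states, $n\le\sigma_c(x_0)\le n+C$.

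In $B_c$ we have $C^{-1}(1+t)^{-1}\le b\le2$. The corresponding particles therefore leave $B_c$ between time $n/2$ and some finite time $T_n$. They cannot return. On the rest of their arcs $|g|$ is bounded below, so $S\le C/t\le C/n$. For large $n$ this makes $f+Sr$ negative at the level $f=-\delta$, and the drift there points back along the arc. The particles thus remain in the fixed compact set for all time.

Now let $T\ge T_n$, so that $s_c=\sigma_c(x_0)$. Both $E_0$ and the increase $\int S^2r^2dt$ after leaving $B_c$ are bounded. By \eqref{eq:inside}, $L\le\{2U(c)+C_0\eta\}n$ for all large $n$, uniformly in $T$. Since $g$ is bounded on the compact set, $\int_0^TS|g|^2dt\le\log(1+CT)$. Also $Z_T\le C(1+T)^{-1/2}$. Using \eqref{eq:weight}, \eqref{eq:inside} and \eqref{eq:outside},
\[
 \log w_T\ge-\half L+\int_0^T\chi\,dt-C\ge(G_c-C_0\eta)n
\]
for all large $n$ and all $T\ge T_n$. Take $n=1+(\log z)/(G_c-C_0\eta)$ and let $\eta\to0$. \qed

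\end{document}
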